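# How Many Private Messages Must an Agent Hear? A Sharp Threshold for Privacy-Preserving Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social learning dynamics of Tao et al., $N$ memoryless agents search for the best of $M$ options by repeatedly perturbing, disseminating, sampling and adopting. We ask how many $\varepsilon$-locally private messages an agent must hear per round. For protocols that, like theirs, treat all options alike and react weakly to each reward, the answer is a sharp threshold at
$$k^*=\frac{M^2}{2\sinh^2(\varepsilon/2)\,\ln M}.$$
Below it, no perturbing mechanism and no sampling rule makes any option popular within $\exp(N^{1/7})$ rounds in a large population. Above it, a plurality rule attains arbitrarily small regret with a population polynomial in $M$. The earlier guarantee needed more than $M^{115/\alpha^2}$ messages for regret $\alpha$. We also show that the original sampling rule needs $\Omega(M^2)$ messages, whereas $\Theta(\ln M)$ are necessary and sufficient if the agents may exploit a common ordering of the options.

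## 1 Introduction

A group can learn the best of several options even if each member remembers only its current choice. In the dynamics of Celis, Krafft and Vishnoi [2], an agent samples an option according to its popularity, and adopts it with a probability depending on its latest reward. The popularities serve as the memory of the group. One message per round is enough, since copying a random adopter samples the popularity distribution exactly.

Tao et al. [1] added local differential privacy (LDP) to this process. A perturbed adoption cannot simply be copied, so each agent collects many of them and estimates the popularities. For regret $\alpha$, their theorem requires more than $M^{115/\alpha^2}\ln N$ messages per agent per round, and a correspondingly large population. This raises two questions. *How many messages does privacy really force an agent to hear? Which feature of the dynamics is responsible for that cost?*

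We answer both for fixed $\varepsilon$ and large $M$. Call a protocol *neutral* if it treats the options symmetrically, as those of [1], [2] do.

- **Below the threshold.** With a constant fraction fewer than $k^*$ messages and weak reaction to rewards, every neutral protocol stays near the uniform distribution. This holds even if one option always pays and the others never do.
- **Above the threshold.** With a constant fraction more than $k^*$ messages, a neutral plurality rule learns. No gap between the qualities is needed.
- **The original rule.** The clip-and-normalize rule of [1] needs $\Omega(M^2)$ messages, so it cannot reach the threshold.
- **The price of neutrality.** Without neutrality the answer is $\Theta(\ln M)$, which is exponentially smaller.

Sec. 2 reviews related work, and Sec. 3 gives the model. We present the algorithm in Sec. 4 and prove the threshold in Sec. 5. Sec. 6 treats ordered options, and Sec. 7 concludes.

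## 2 Related Work

### 2.1 Social Learning

Learning with bounded memory and exact messages is studied in [2]–[4]. With noisy messages, phase transitions are known for particular two-opinion consensus dynamics [5], [6], and Fraigniaud and Natale [7] treat a constant number of opinions. Our threshold concerns a growing number of options and is optimized over all mechanisms and neutral rules.

For many opinions and exact messages, the plurality rule is analyzed in [8], [9]. The closest result is that of d'Amore, Rybicki, Shimizu, Shiraga and Vacus [9]. They show that about $\sqrt M$ samples give consensus in polylogarithmic time, and that this is nearly optimal in a broad class of neutral rules. There a smaller sample only slows consensus polynomially, while here it traps the population. Our Lemma 5.4 is a noisy counterpart of the two-opinion comparisons in [7]–[9]. That an ordering of the opinions can help is familiar from the median rule [10].

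### 2.2 Privacy Preservation in Learning

Estimating an $M$-ary distribution to constant $\ell_1$ error under LDP takes $\Theta(M^2)$ messages for fixed $\varepsilon$ [11], [12]. The constant $\sinh^2(\varepsilon/2)$ appears in that theory, and we use the optimized unary encoding of Wang et al. [13]. Our result shows that a group can learn with a factor $\ln M$ fewer messages than an agent needs to estimate the popularities.

Zhao [14] characterizes learning from garbled actions for Bayesian agents who act in sequence, with a fixed action set. Our lower bound uses the principle that a choice among $M$ alternatives exploits only about $\sqrt{2\ln M}$ standard deviations of evidence, as in [15], [16].

## 3 Motivations, Models and Preliminaries

### 3.1 Motivations

When everyone holds the same option, $O(\ln M)$ private messages identify it. The difficulty is to get there. Initially every option has popularity about $1/M$, and differences on that scale must survive perturbation. If each round shrinks them, the group forgets rewards as fast as it observes them.

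### 3.2 System Model

In round $r$, option $j$ has quality $\Phi_j^r\sim\mathsf{Bernoulli}(\eta_j)$. Qualities are common to all agents and independent across rounds. Initially each agent adopts an independent uniform option.

A *$k$-message protocol* specifies $\beta\in(\frac12,\frac e{e+1}]$ and, for each round, a mechanism $W^r$ and a sampling rule $f^r$. None of these may depend on $\eta$. Round $r$ has four stages.

1. An agent holding option $j$ publishes one message drawn from a distribution $W^r_j$ on a finite set. We require $\varepsilon$-LDP, that is, $W^r_i(y)\le e^\varepsilon W^r_j(y)$ for all $i,j,y$. Agents without an adoption publish nothing.
2. Each agent receives $k$ independent uniform draws $Y_1,\dots,Y_k$ from the published messages.
3. It samples an option from the distribution $f^r(Y_1,\dots,Y_k)$. We may take $f^r$ symmetric in its $k$ arguments.
4. It adopts that option with probability $\beta$ if the quality is $1$, and with probability $1-\beta$ if it is $0$. Otherwise it holds nothing.

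As in [1], Stage 3 uses only the messages of the current round. Stage 2 is an exact form of the nearly uniform dissemination of [1], and Sec. 5.1 implements it on a graph.

| Symbol | Meaning |
|---|---|
| $\delta=\ln\frac{\beta}{1-\beta}\in(0,1]$ | strength of the reaction to rewards |
| $B=e^\varepsilon-1,\ v=\sinh^2(\varepsilon/2)$ | privacy constants |
| $u$ | uniform distribution on the options |
| $W_q=\sum_jq_jW_j$ | law of a message whose input has law $q$ |
| $D^r$ | number of adopters in round $r$ |
| $Q^r_j$ | fraction of these adopters holding $j$ |

### 3.3 Social Learning Dynamics

The regret is that of [1], [2]:
$$\mathsf{Regret}_N(R)=\max_j\eta_j-\frac1R\sum_{r=1}^R\sum_{j=1}^M\mathbb E[Q_j^{r-1}\Phi_j^r].$$

**Definition 3.1.** The *response map* of $(W,f)$ is $F(q)=\mathbb Ef(Y_1,\dots,Y_k)$, where the $Y_t$ are i.i.d. with law $W_q$. It is *neutral* if $F(\sigma q)=\sigma F(q)$ for every $q$ and every permutation $\sigma$ of the options. A protocol is neutral if all its response maps $F^r$ are.

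Let $\pi^r$ be the law of an agent's sampled option, given the messages published in round $r$. It is the average of $f^r$ over all $k$-tuples of these messages. Put $q^0=u$ and
$$\xi^r=\pi^r-F^r(q^{r-1}),\qquad q_j^r=\frac{\pi_j^re^{\delta\Phi_j^r}}{\sum_l\pi_l^re^{\delta\Phi_l^r}}.\tag{1}$$
Given the messages, qualities and numbers of adopters up to round $r$, the $D^r$ adoptions are i.i.d. with law $q^r$. Hence the next messages are i.i.d. with law $W^{r+1}_{q^r}$, and $\mathbb EQ^r=\mathbb Eq^r$. If $D^r=0$, we set $Q^r=q^r$ and $\pi^{r+1}=u$.

### 3.4 Preliminaries

We use the inequalities of Hoeffding, McDiarmid and Berry–Esseen, together with the following facts.

**Fact 3.1.** A variable with mean $1$ and values in $[m,e^\varepsilon m]$ has variance at most $(e^\varepsilon m-1)(1-m)\le v$.

**Fact 3.2 (Bernstein).** Let $Z$ be a sum of independent centered variables bounded in absolute value by $B$. Then $|Z|\le\sqrt{2y\operatorname{Var}Z}+By$ with probability at least $1-2e^{-y}$.

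**Fact 3.3 (Moderate deviations [17]).** Fix $p\in(0,1)$. Let $k=\Theta(M^2/\ln M)$, $s=\sqrt{2kp(1-p)\ln M}$ and $p'=p+o(1)$. Uniformly for bounded $t\ge0$,
$$\mathbb P[\mathrm{Bin}(k,p')\ge kp'+ts]=M^{-t^2+o(1)}.$$

**Fact 3.4 (Negative dependence [18]).** If $(C,C')$ is a sum of independent pairs of bits, each pair having nonpositive covariance, then $\mathbb P[C\ge w,C'\ge w']\le\mathbb P[C\ge w]\,\mathbb P[C'\ge w']$.

**Fact 3.5 (Hoeffding decomposition [19]).** Let $f$ be a symmetric $[0,1]$-valued function of $k$ arguments, and let $Y_1,\dots,Y_D$ be i.i.d., with $D\ge k$. Put $\psi(y)=\mathbb Ef(y,Y_2,\dots,Y_k)-\mathbb Ef$. The average of $f$ over all $D^k$ tuples is within $2k^2/D$ in $L^2$ of $\mathbb Ef+\frac kD\sum_t\psi(Y_t)$.

## 4 Algorithm

Fix $\lambda>1$ and a target regret $\alpha\in[1/M,1]$.

### 4.1 Stage 1: Perturbing

An agent holding option $j$ publishes $M$ independent bits [13]. Bit $j$ equals $1$ with probability $1/2$. Every other bit equals $1$ with probability $p=1/(e^\varepsilon+1)$.

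### 4.2 Stage 2: Disseminating

Each agent receives $k=\lfloor\lambda^2k^*\rfloor$ messages. Let $C_j$ be the number of them whose $j$-th bit is $1$.

### 4.3 Stage 3: Sampling

The *plurality rule* selects an option maximizing $C_j$, with ties broken uniformly. Its response map is a polynomial that commutes with permutations. Its derivative at $u$ therefore multiplies all sum-zero vectors by one scalar $g=g(M,k,\varepsilon)$, the *gain*. We will show that $g>1$.

Let $T=\lceil9\alpha^{-2}\ln M\rceil$. In rounds $r\le T$, an agent samples a uniform option with probability $1-1/g$ and otherwise applies the plurality rule. The overall gain is then exactly $1$, so the popularities add up the rewards. In later rounds it always applies the plurality rule.

### 4.4 Stage 4: Adopting

We choose $\beta$ so that $\delta=N^{-0.45}$.

## 5 Analysis

Throughout, $\varepsilon$ and $\lambda$ are fixed and $M\to\infty$. Positive constants $c,C$ and implied constants may depend on $\varepsilon$ and $\lambda$. We write $\|\cdot\|$ for the maximum norm.

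### 5.1 Communication Complexity

Consider a connected graph whose lazy Metropolis–Hastings walk has relaxation time $t_{\rm rel}$. Each agent launches $O(k+\ln(NR))$ walks of length $O(t_{\rm rel}\ln(kNR))$. It retrieves the messages from the first $k$ walks that end at publishing agents.

The endpoints are within any prescribed inverse power of $kNR$ of uniform. Also, at least $N/5$ agents publish, except with probability $e^{-N/110}$ per round (see Lemma 5.1). For the horizons below, the run can therefore be coupled with our model except with probability $O(1/N)$. So the results carry over to connected graphs with an additive error $O(1/N)$.

### 5.2 Convergence

#### 5.2.1 Main Result

**Theorem 5.1.** There is an absolute constant $C_0$ such that the following holds for all $\varepsilon,\lambda>0$ and all sufficiently large $M$.

(a) Let $\lambda<1$ and $N\ge M^7$. There is $\delta_0=\delta_0(\varepsilon,\lambda)>0$ such that every neutral protocol with $k\le\lambda^2k^*$ and $\delta\le\delta_0$ satisfies
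$$\mathbb EQ_j^r\le3/M\qquad\text{for all }\eta,\ j\text{ and }r\le\exp(N^{1/7}).$$
In particular, its regret on $\eta=(1,0,\dots,0)$ is at least $1-3/M$ up to that horizon.

(b) Let $\lambda>1$ and $N\ge M^{C_0}$. For all $\eta$ and $R\le\exp(N^{0.04})$, the neutral protocol of Sec. 4 satisfies
$$\mathsf{Regret}_N(R)\le\alpha+\frac4M+C\,\frac{\alpha^{-2}\ln M+\ln N}{R}.$$

**Theorem 5.2.** Fix $\varepsilon$, and let $M$ be large, $N\ge M^7$ and $r\le\exp(N^{1/7})$. For every $\delta\le1$, $\eta$ and $j$:

(a) Every neutral protocol with $k\le M^2/(162B^2\ln M)$ has $\mathbb EQ_j^r\le10/M$.

(b) There is $K=K(\varepsilon)$ such that the perturbing and sampling stages of [1], with any exploration probability and $k\le M^2/K^2$, give $\mathbb EQ_j^r\le(K+1)/M$.

**Remark 5.1.** The order $M^2/\ln M$ is thus optimal over the whole range of $\beta$ allowed in [1]. We claim the exact constant only for small $\delta$, which is the regime in which the bound $6\delta$ of [1] is small. For regret $O(\alpha)$, our horizon is of order $\alpha^{-3}\ln M+\alpha^{-1}\ln N$, somewhat longer than in [1]. In return, $k$ depends on neither $N$ nor $\alpha$.

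#### 5.2.2 Detailed Proof: Below the Threshold

We first bound the effect of a finite population.

**Lemma 5.1.** For every protocol and $5k^2/N\le t\le1$,
$$\mathbb P[\|\xi^r\|>t]\le3M\exp\big(-Nt^2/(110k^2)\big).$$

*Proof.* Agents adopt conditionally independently, each with probability at least $1/(e+1)$. By Hoeffding's inequality, $D=D^{r-1}\ge N/5$ except with probability $e^{-N/110}$.

A random $k$-tuple repeats an index with probability at most $k^2/(2D)\le t/2$. So the conditional mean of $\pi_j^r$ is within $t/2$ of $F_j^r(q^{r-1})$. Changing one message changes $\pi_j^r$ by at most $k/D$. McDiarmid's inequality bounds the probability of a further deviation $t/2$ by $2e^{-Nt^2/(10k^2)}$. Sum over $j$. ∎

The next lemma turns neutrality into an exact identity. Fix a neutral $(W,f)$, a distribution $q$ and an option $i$. Let $Y_1,\dots,Y_k$ be i.i.d. with law $W_q$, and let $J$ be the sampled option. Put $d=\max_lq_l-\min_lq_l$ and
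$$A_l=\frac{W_l-W_u}{W_q},\qquad Z_l=\sum_{t=1}^kA_l(Y_t),\qquad\Lambda_l=\prod_{t=1}^k\big(1+(q_i-q_l)(A_l-A_i)(Y_t)\big).$$

**Lemma 5.2.** For every $l$ and $m>0$,
$$MF_i(q)=\mathbb E\Lambda_J,\qquad\mathbb E\Lambda_l^m\le\exp(m^2kd^2B^2/2).\tag{2}$$
Consequently,
$$MF_i(q)\le\exp\big(dB\sqrt{2k\ln M}\big).\tag{3}$$

*Proof.* Let $\tau$ exchange $i$ and $l$. Since $W_{\tau q}=W_q+(q_i-q_l)(W_l-W_i)$, the variable $\Lambda_l$ is the likelihood ratio of $W_{\tau q}^{\otimes k}$ to $W_q^{\otimes k}$. By neutrality,
$$F_i(q)=F_l(\tau q)=\mathbb E[\Lambda_l\mathbf 1_{J=l}].$$
Summing over $l$ gives the identity.

Each $A_l(Y_t)$ is centered, and LDP gives $|A_l|\le B$ and $|A_l-A_i|\le B$. The moment bound follows from $1+x\le e^x$ and Hoeffding's lemma.

For $m\ge1$ we obtain
$$\mathbb E\Lambda_J\le\Big(\sum_l\mathbb E\Lambda_l^m\Big)^{1/m}\le\exp\Big(\frac{\ln M}m+\frac{mkd^2B^2}2\Big).$$
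The case $d=0$ is immediate, so take $m=\sqrt{2\ln M/k}/(dB)$. If $m\ge1$, this gives (3). If $m<1$, the right side of (3) exceeds $M^2$, and (3) is trivial. ∎

Near the uniform distribution, the identity yields the exact constant.

**Lemma 5.3.** Let $\lambda<1$ and $k\le\lambda^2k^*$. There is $\rho=\rho(\varepsilon,\lambda)\in(0,\frac12]$ such that, for large $M$ and every neutral $F$,
$$\|Mq-\mathbf 1\|\le\rho\quad\Longrightarrow\quad\|MF(q)-\mathbf 1\|\le\tfrac{1+\lambda}2\rho.$$

*Proof.* Put $x=Mq$ and
$$v_l=\sum_y\frac{(W_l(y)-W_u(y))^2}{W_u(y)}\le B^2,\qquad\lambda_l=\lambda\sqrt{\frac{v_l}{(1-\rho)v}}.$$
For each $y$, apply Fact 3.1 to $W_l(y)/W_u(y)$ with $l$ uniform. This shows that the average of the $v_l$ is at most $v$. By concavity, the average of the $\lambda_l$ is at most $\lambda/\sqrt{1-\rho}$.

Since $W_q\ge(1-\rho)W_u$, we have $\operatorname{Var}Z_l\le kv_l/(1-\rho)$. Apply Fact 3.2 with $y=\ln M+\ln\ln M$ to every $Z_l$, and Chebyshev's inequality to $Z_i$. With probability $1-o(1)$,
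$$|Z_l|/M\le\lambda_l+o(1)\ \text{ for all }l,\qquad|Z_i|/M\le(\ln M)^{-1/4}.$$
Moreover, $\ln\Lambda_l=(x_i-x_l)(Z_l-Z_i)/M+O(kd^2)$ and $kd^2=O(1/\ln M)$. On this event, therefore, $|\ln\Lambda_l|\le\lambda_l|x_i-x_l|+o(1)$ for all $l$.

With $m=\ln M$, (2) gives $\mathbb E\Lambda_J^2\le(\sum_l\mathbb E\Lambda_l^{2m})^{1/m}=O(1)$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to $\mathbb E|\Lambda_J-1|$. Hence
$$|MF_i(q)-1|\le\sum_lF_l(q)\lambda_l|x_i-x_l|+O(\rho^2)+o(1).$$
As $i$ is arbitrary, this shows that $MF_l(q)=1+O(\rho)+o(1)$ for all $l$. Substituting back,
$$|MF_i(q)-1|\le\frac1M\sum_l\lambda_l|x_i-x_l|+O(\rho^2)+o(1).$$

Now apply this bound to $\sigma q$ and $\sigma(i)$, and average over all permutations $\sigma$. The left side is unchanged, and each $\lambda_l$ is replaced by the average of the $\lambda_l$. Finally, $t\mapsto\frac1M\sum_l|t-x_l|$ is convex and equals $\rho$ at $t=1\pm\rho$. Thus
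$$|MF_i(q)-1|\le\lambda\rho+O(\rho^2)+o(1),$$
uniformly in $W,f,q,i$. Choose $\rho$ small and then $M$ large. ∎

*Proof of Theorem 5.1(a).* Apply Lemma 5.1 with $t=(1-\lambda)\rho/(4M)$. The failure probability per round is at most $3M\exp(-cN\ln^2M/M^6)$. Since $M\le N^{1/7}\le N/M^6$, with probability at least $1-1/M$ we have $\|\xi^r\|\le t$ for all $r\le\exp(N^{1/7})$.

On this event, $\|Mq^{r-1}-\mathbf 1\|\le\rho$ implies $\|M\pi^r-\mathbf 1\|\le(3+\lambda)\rho/4$. Passing from $\pi^r$ to $q^r$ multiplies each coordinate by a factor in $[e^{-\delta},e^\delta]$. For small $\delta_0$, we again have $\|Mq^r-\mathbf 1\|\le\rho$. By induction $q_j^r\le2/M$ on the event, so $\mathbb EQ_j^r\le3/M$. ∎

*Proof of Theorem 5.2.* (a) If $\max_jq_j^{r-1}\le9/M$, then (3) gives $\max_jF_j^r(q^{r-1})\le e/M$. If also $\|\xi^r\|\le1/(4M)$, then $\max_jq_j^r\le e(e+\frac14)/M<9/M$. Conclude as above.

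(b) In [1], each bit of the adoption vector is flipped with probability $p'=1/(e^{\varepsilon/2}+1)$. With $C_l$ again the count of ones in coordinate $l$, the rule mixes $u$ with the normalization of
$$\widetilde Q_l=\max\Big\{\frac{C_l/k-p'}{1-2p'},0\Big\}.$$
We use $u$ if all these estimates vanish. This rule is neutral.

Suppose $\max_lq_l\le K/M\le k^{-1/2}$. The unclipped estimate has mean $q_l$ and variance $O(1/k)$, so $\mathbb E\widetilde Q_l^2=O(1/k)$. The counts jointly dominate independent $\mathrm{Bin}(k,p')$ variables. Hence $\sum_l\widetilde Q_l$ dominates a sum of $M$ i.i.d. variables of mean $\Omega(k^{-1/2})$ and variance $O(1/k)$. By Chebyshev's inequality, it is at least $cM/\sqrt k$ except with probability $O(1/M)$. It follows that $\mathbb E\sum_lf_l^2=O(1/M)$.

By (2) and Cauchy–Schwarz,
$$MF_i(q)\le\Big(\mathbb E\sum_lf_l^2\Big)^{1/2}\Big(\sum_l\mathbb E\Lambda_l^2\Big)^{1/2}\le C_1,$$
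where $C_1\ge1$ does not depend on $K$. Take $K=3(C_1+1)$. The condition $\max_lq_l\le K/M$ is then preserved whenever $\|\xi^r\|\le1/M$. By Lemma 5.1, the latter fails with probability at most $3Me^{-2N/M^6}$ per round, and we conclude as before. ∎

#### 5.2.3 Detailed Proof: Above the Threshold

From now on, $F$ is the response map of the plurality rule, and $J$ is its output on $k$ i.i.d. messages with law $W_q$. Changing $\lambda$ by $o(1)$, assume $k=\lambda^2k^*$. Put
$$b=\tfrac12-p,\qquad a=\frac b{p(1-p)},\qquad s=\sqrt{2kp(1-p)\ln M},\qquad z_j=\frac{\lambda Mq_j}{2\ln M}.$$
Then $ab=v$ and $as=\lambda M$. The count $C_j$ is $\mathrm{Bin}(k,p+bq_j)$, with mean $kp+z_js$. Bits $i$ and $j$ of a message have covariance $-b^2q_iq_j$, so Fact 3.4 applies to $(C_i,C_j)$. Hoeffding's inequality gives
$$\mathbb P[C_j\ge C_i]\le\exp\big(-kb^2(q_i-q_j)^2/2\big)\qquad(q_i\ge q_j).\tag{4}$$
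Relative to independent $\mathsf{Bernoulli}(p)$ bits, a message has density
$$\ell(y)=1+a\sum_lq_l(y_l-p)\in\Big[\frac1{2(1-p)},\frac1{2p}\Big].\tag{5}$$

We first compare any two options, numbered so that $q_1\ge q_2$. Call a message *split* if exactly one of its first two bits is $1$. For a split message $Y_t$, let $\ell_t^+$ be the value of $\ell$ when these bits are set to $(1,0)$. Put
$$X=C_1-C_2,\qquad\kappa=\frac{a(q_1-q_2)}{\max_t\ell_t^+},$$
with $\kappa=0$ if no message is split.

**Lemma 5.4.** Writing $F_j=F_j(q)$, we have
$$F_1-F_2\ge\mathbb E\big[\tanh(\kappa|X|/2)\,\mathbf 1_{J\in\{1,2\}}\big].\tag{6}$$
Thus $F$ preserves the order of the coordinates. If $q_1$ is maximal, then also
$$F_1-F_2\ge cF_1\min\big\{1,\ M(q_1-q_2)/\sqrt{\ln M}\big\}.\tag{7}$$

*Proof.* Let $\mathcal G$ reveal all messages except the order of the first two bits in the $n$ split ones. Given $\mathcal G$, these orders are independent. The odds of $(0,1)$ against $(1,0)$ are $w_t=1-a(q_1-q_2)/\ell_t^+\le e^{-\kappa}$.

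The probability of exactly $m$ pairs $(0,1)$ is proportional to the elementary symmetric polynomial $e_m(w)$. Double counting gives $(m+1)e_{m+1}(w)\le(n-m)e^{-\kappa}e_m(w)$. For $x=n-2m>0$ we have $\binom n{m+x}=\binom nm$, and so
$$\mathbb P[X=-x\mid\mathcal G]\le e^{-\kappa x}\,\mathbb P[X=x\mid\mathcal G].$$
Given $\mathcal G$, the sum $C_1+C_2$ and all other counts are fixed. The conditional probability of $J\in\{1,2\}$ is therefore a nondecreasing function of $|X|$. On that event the sign of $X$ decides the winner, and $X=0$ favors neither. This proves (6).

Two nondecreasing functions of $|X|$ are nonnegatively correlated. Hence the right side of (6) is at least
$$\mathbb E\Big[\mathbb E[\tanh(\kappa|X|/2)\mid\mathcal G]\ \mathbb P[J\in\{1,2\}\mid\mathcal G]\Big].$$
Except with probability $e^{-ck}$, we have $n\ge kp(1-p)$. By (5), all odds lie in $[e^{-\varepsilon},1]$, so Berry–Esseen then gives $\mathbb P[|X|\ge c\sqrt k\mid\mathcal G]\ge\frac12$. Also $\kappa\ge2pa(q_1-q_2)$. Since $\sqrt k=\Theta(M/\sqrt{\ln M})$ and $F_1\ge1/M$, we obtain (7). ∎

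Next, a leader with few close rivals is sampled often.

**Lemma 5.5.** Fix $\gamma\in(0,1]$. Let $q_1$ be maximal and $h=|\{l:z_l>z_1-\gamma\}|$. For large $M$,
$$F_1(q)\ge\tfrac18\min\{1/h,\ M^{-1+\gamma/2}\}.$$

*Proof.* Suppose first that $q_1\ge M^{-1/2}$. By (4), the options with $q_l\le q_1/2$ have total winning probability $o(1)$. At most $2/q_1$ options remain and $F_1$ is the largest coordinate, so $F_1\ge q_1/4$. This suffices.

Now let $q_1<M^{-1/2}$. Add an independent uniform $[0,1]$ variable to each $C_l$, obtaining scores $S_l$ whose maximizer is distributed as $J$. Let $\omega=\frac14\min\{1/h,M^{-1+\gamma/2}\}$, and choose $w=kp+(z_1+t)s$ with $\mathbb P[S_1\ge w]=\omega$. Fact 3.3 gives $t\in[\frac12,2]$ and $\omega=M^{-t^2+o(1)}$.

Every option has $\mathbb P[S_l\ge w]\le\omega$. If $z_l\le z_1-\gamma$, this probability is at most $M^{-(t+\gamma)^2+o(1)}\le\omega M^{-\gamma}$. Applying Fact 3.4 conditionally on the uniform variables, we find
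$$F_1\ge\omega-\sum_{l\ne1}\mathbb P[S_1\ge w,\,S_l\ge w]\ge\omega\big(1-h\omega-\omega M^{1-\gamma}\big)\ge\omega/2.\qquad∎$$

Define the *lead* $G(q)$ as $M$ times the difference between the two largest coordinates of $q$. Above the threshold, every positive lead grows, however small it is.

**Lemma 5.6.** There is $c_0\in(0,1]$ such that, for large $M$ and all $q$,
$$G(F(q))\ge\min\{(1+c_0)G(q),\ \ln^2M\}.$$
If $G(q)\ge\frac12\ln^2M$, the leader is sampled with probability at least $1-M^{-2}$.

*Proof.* For the last claim, (4) bounds the winning probability of each rival by $e^{-c\ln^3M}$. For the first, order $q_1\ge q_2\ge\cdots$ and write $G=G(q)$. By Lemma 5.4, $G(F(q))=M(F_1-F_2)$. Fix $\theta>0$ so small that
$$\lambda':=\lambda(1-\theta)(1-5\sqrt\theta)>1.$$

*Case 1: $z_1\le\theta$.* Then $q_1=O(\ln M/M)$ and $G=O(\ln M)$. We discard three events.

- All counts are below $kp+(1-\theta)s$. The counts jointly dominate independent $\mathrm{Bin}(k,p)$ variables. By Fact 3.3, this event has probability at most $(1-M^{-(1-\theta)^2+o(1)})^M\le\exp(-M^\theta)$.
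- One of $C_1,C_2$ reaches $kp+(1-\theta)s$ and the other reaches $kp+(\theta+3\sqrt\theta)s$. By Facts 3.3 and 3.4, this has probability at most $M^{-(1-2\theta)^2-9\theta+o(1)}\le M^{-1-4\theta}$.
- Some $\ell_t^+$ exceeds $1/(1-\theta)$. We have $\ell_t^+\le\ell(Y_t)+aq_1$. Given the input of the message, $\ell(Y_t)$ has mean at most $1+vq_1$. Its summands are independent, with squared ranges totaling at most $a^2q_1$. By Hoeffding's inequality, this event has probability at most $ke^{-c/q_1}$.

Their total probability is at most $M^{-1-3\theta}$. Outside them, $J\in\{1,2\}$ implies $|X|\ge(1-5\sqrt\theta)s$, and hence $\kappa|X|\ge\lambda'G$. Using (6), $F_1\ge1/M$ and $\tanh(x/2)\ge x/(2+x)$, we get
$$F_1-F_2\ge(1-M^{-3\theta})(F_1+F_2)\frac{\lambda'G}{2+\lambda'G}.$$
Since $GM^{-3\theta}=o(1)$, this rearranges to $F_1-F_2\ge(1-o(1))\lambda'GF_2$.

Order preservation gives $MF_2\ge1-(F_1-F_2)$. So either $M(F_1-F_2)\ge\ln^2M$, or $MF_2\ge1-o(1)$. In the latter case $M(F_1-F_2)\ge(\lambda'-o(1))G$, as required.

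*Case 2: $z_1>\theta$.* Apply Lemma 5.5 with $\gamma=\theta/2$. Since $\sum_lz_l=\lambda M/(2\ln M)$, we have $h\le\lambda M/(\theta\ln M)$, and thus $F_1\ge c\ln M/M$. By (7), for some $c_1\in(0,1]$,
$$M(F_1-F_2)\ge c_1\min\{\ln M,\ G\sqrt{\ln M}\}.$$
This is at least $2G$ if $G\le\frac{c_1}2\ln M$. Otherwise $z_1-z_2>c_1/4$, so Lemma 5.5 applies with $\gamma=c_1/4$ and $h=1$. Then (7) gives $M(F_1-F_2)\ge cM^{c_1/8}\ge\ln^2M$. ∎

Apply Lemma 5.6 to $u+t(\mathbf e_1-\mathbf e_2)$, where the $\mathbf e_j$ are unit vectors, and let $t\downarrow0$. This shows that $g\ge1+c_0$, so the algorithm is well defined. Each $F^r(q)$ is a mixture of probability vectors with weights $q_{i_1}\cdots q_{i_k}$. Differentiating these weights gives $g\le k$ and
$$\|F^r(q)-u-g_r(q-u)\|\le k^2\|q-u\|_1^2,\tag{8}$$
where $g_r=1$ for $r\le T$ and $g_r=g$ afterwards.

It remains to give a good option a lead. The rewards alone may leave exact ties, so we use the fluctuations of the first round to break them. Put $R_0=T+\lceil0.1\ln N/\ln g\rceil=T+O(\ln N)$.

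**Lemma 5.7.** With probability at least $1-3/M$, all of the following hold.

(i) $\|\xi^r\|\le N^{-0.47}$ for all $r\le\exp(N^{0.04})$.

(ii) The leader $j^*$ of $q^{R_0}$ satisfies $\eta_{j^*}\ge\max_j\eta_j-\alpha$.

(iii) $G(q^{R_0})\ge N^{-0.42}$.

*Proof.* Let $O^*$ hide a factor $(M\ln N)^{O(1)}$ with an absolute exponent. Then $k,g,R_0=O^*(1)$. We choose $C_0$ so large that every hidden factor below is at most $N^{0.001}$.

Lemma 5.1 gives (i) except with probability $O(1/N)$. Adoption probabilities are within $\delta/4$ of $\frac12$. So, with the same exception, $|D^r-N/2|\le\delta N$ for $1\le r\le R_0$.

*Linearization.* Put $\Delta^r=q^r-u$ and $\Gamma_r=g_1\cdots g_r$, so that $N^{0.1}\le\Gamma_{R_0}\le kN^{0.1}$. Let $\widetilde\Phi^r$ be $\Phi^r$ with its average subtracted from each coordinate. Assume (i). If $r\le R_0$ and $\|\Delta^{r-1}\|\le3(r-1)\delta\Gamma_{r-1}=O^*(N^{-0.35})$, then (1) and (8) give
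$$\Delta^r=g_r\Delta^{r-1}+\frac\delta M\widetilde\Phi^r+\xi^r+O^*(N^{-0.7}).$$
Each of the last three terms has norm at most $\delta$. By induction, $\|\Delta^r\|\le3r\delta\Gamma_r$ for all $r\le R_0$, and
$$\frac{\Delta^{R_0}}{\Gamma_{R_0}}=\sum_{r=1}^{R_0}\frac1{\Gamma_r}\Big(\frac\delta M\widetilde\Phi^r+\xi^r\Big)+O^*(N^{-0.7}).\tag{9}$$

*The leader is good.* We have $\sum_{r>T}\Gamma_r^{-1}\le1/c_0$. The noise and error terms in (9) total $O^*(N^{-0.47})=o(\delta/M)$. Hence $j^*$ maximizes $\sum_{r\le T}\Phi_j^r$ up to an additive constant, which is at most $\alpha T/3$ for large $M$. By Hoeffding's inequality, all empirical qualities over the first $T$ rounds are within $\alpha/3$ of their means, except with probability $2/M$. This gives (ii).

*The leader is separated.* We replace the $\xi^r$ by independent vectors. Take i.i.d. messages $Y^\circ_{r,t}\sim W_u$, for $r\le R_0$ and $t\le N$, independent of the qualities. Generate the $t$-th published message $Y_{r,t}$ of round $r$ by maximally coupling it with $Y^\circ_{r,t}$, using fresh randomness. Let $\psi_q^r$ be the vector of functions from Fact 3.5 for the rule $f^r$ and the law $W_q$. Define
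$$\zeta^r=\frac k{n_r}\sum_{t\le n_r}\psi_u^r(Y^\circ_{r,t}),\qquad n_1=N,\quad n_r=\lfloor N/2\rfloor\ \ (r>1).$$
These vectors are independent of each other and of the qualities.

Condition on a past in which the preceding bounds hold, and write $q=q^{r-1}$ and $D=D^{r-1}$. We pass from $\xi^r$ to $\zeta^r$ in three steps, measuring errors in $L^2$.

- By Fact 3.5, replacing $\xi^r$ by $\frac kD\sum_{t\le D}\psi_q^r(Y_{r,t})$ costs $O^*(1/N)$.
- The differences $\psi_q^r(Y_{r,t})-\psi_u^r(Y^\circ_{r,t})$ are independent and centered. The two messages differ with probability at most $\|q-u\|_1$, and $\|\psi_q^r(y)-\psi_u^r(y)\|\le2k\|q-u\|_1$. Each difference therefore has mean square $O^*(N^{-0.35})$, and this replacement costs $O^*(N^{-0.675})$.
- Replacing $D$ by $n_r$ costs $O^*(|1/D-1/n_r|^{1/2})=O^*(N^{-0.725})$.

By Chebyshev's inequality, $\|\xi^r-\zeta^r\|\le N^{-0.6}$ for all $r\le R_0$, except with probability $O^*(N^{-0.15})$. For $i\ne j$, (9) then becomes
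$$\frac{\Delta_i^{R_0}-\Delta_j^{R_0}}{\Gamma_{R_0}}=\zeta_i^1-\zeta_j^1+V_{ij}+O^*(N^{-0.6}),$$
where $V_{ij}$ depends only on the qualities and on $\zeta^2,\dots,\zeta^{R_0}$.

Let $\phi=\psi^1_{u,i}-\psi^1_{u,j}$, so that $|\phi|\le2$. Differentiate $F_i^1-F_j^1$ at $u$ along $\mathbf e_i-\mathbf e_j$. Since $g_1=1$,
$$2=k\,\mathbb E_{W_u}\Big[\phi\,\frac{W_i-W_j}{W_u}\Big]\le kB\sqrt{\operatorname{Var}\phi}.$$
Thus $\zeta_i^1-\zeta_j^1$ has standard deviation at least $2/(B\sqrt N)$, and its Berry–Esseen error is $O(k/\sqrt N)$. It is independent of $V_{ij}$, so
$$\mathbb P\big[|\zeta_i^1-\zeta_j^1+V_{ij}|\le2N^{-0.52}\big]=O^*(N^{-0.02}).$$
By a union bound, all pairs of coordinates of $q^{R_0}$ differ by at least $\Gamma_{R_0}N^{-0.52}\ge N^{-0.42}$, except with probability $O^*(N^{-0.02})$. This gives (iii). The exceptional probabilities total at most $2/M+O^*(N^{-0.02})\le3/M$. ∎

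*Proof of Theorem 5.1(b).* Work on the event of Lemma 5.7. For $r>R_0$ we have $\|q^r-F(q^{r-1})\|\le3\delta$. Noise and rewards therefore reduce the lead of $j^*$ by at most $6M\delta=o(N^{-0.42})$ per round.

By Lemma 5.6, $j^*$ remains the leader, and its lead grows by a factor $1+c_0/2$ per round until it reaches $\frac12\ln^2M$. This takes $O(\ln N)$ rounds. From the next round on,
$$q_{j^*}^r\ge1-M^{-2}-3\delta\ge1-1/M,$$
which keeps the lead above $\frac12\ln^2M$. Including the exceptional event, each round after the first $T+O(\ln N)$ has expected regret at most $\alpha+4/M$. ∎

### 5.3 Privacy Preservation

The endpoints of the interval in (5) have ratio $e^\varepsilon$, so Stage 1 is $\varepsilon$-LDP. An agent perturbs once per round, and all its recipients see the same message. As in [1], the guarantee is per round. It conceals which option an agent holds, but not whether it holds one.

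## 6 What If the Options Are Ordered?

We keep the model of Sec. 3.2 and drop only neutrality.

**Theorem 6.1.** Fix $\varepsilon$, and let $M$ be large, $N\ge M^{C_0}$ and $R\le\exp(N^{0.04})$.

(a) For each $\alpha\in[1/M,1]$, some protocol with $k=O(\ln M)$ has regret at most $\alpha+4/M+O(M\ln M/(\alpha^2R))$ for all $\eta$.

(b) Every protocol with $k\le\ln M/(2\varepsilon)$ has regret $1-O(M^{-1/2})$ for some $\eta$.

*Proof.* (a) Use the mechanism of Sec. 4.1. The estimate $\hat q_l=(C_l/k-p)/b$ is unbiased for $q_l$. For $k=\lceil C\ln M\rceil$, all estimates are accurate to within $0.01$, except with probability $M^{-20}$. By Lemma 5.1, with $C_0$ large, $\|\xi^r\|\le M^{-20}$ in all rounds, except with probability $1/M$.

Put $T=\lceil16\alpha^{-2}\ln M\rceil$, $\delta=1/(100T)$ and $m=\lfloor\alpha T/2\rfloor$. Hold one duel for each challenger $j=2,\dots,M$ in turn. During it, an agent samples either $j$ or the most mentioned option among $1,\dots,j-1$. It chooses $j$ with the following probability, truncated to $[0,1]$:

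- in the first round, $1/(1+e^{\delta(m+1/2)})$;
- in the next $T-1$ rounds, $\hat q_j$;
- in the last $\lceil\log_2(1/\delta)\rceil+3$ rounds, $\frac12+10(\hat q_j-\frac12)$.

After the last duel, agents use the plurality rule.

Suppose a duel starts with a champion $i<j$ having $q_i\ge0.99$. For $j=2$, the champion is $1$ automatically. Agents identify $i$, and options other than $i,j$ receive total mass $O(M^{-18})$. Starting from the offset $-\delta(m+\frac12)$, each of the first $T$ rounds adds $\delta(\Phi_j^r-\Phi_i^r)+O(M^{-18})$ to $\ln(q_j/q_i)$. Both masses stay in $[0.49,0.51]$, so accurate estimates are never truncated. After these rounds,
$$\ln(q_j/q_i)=\delta\big(S-m-\tfrac12\big)+o(\delta),\qquad S=\sum_r(\Phi_j^r-\Phi_i^r).$$
Since $S$ is an integer, $w=q_j-\frac12$ has the sign of $S-m-\frac12$, and $|w|\ge\delta/10$.

In the last rounds, adopting moves $w$ by at most $\delta/4$, and $w$ keeps its sign. While $|w|\le0.04$, there is no truncation and $|w|$ grows at least sevenfold. Once $|w|>0.04$, the next round gives $|w|\ge0.29$. Once $|w|\ge0.06$, every agent with accurate estimates samples the favored option. Agents need to identify $i$ only when $w<0.06$, and then $q_i>0.4$.

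The duel therefore ends with a champion of mass $1-O(M^{-18})$. This champion is $j$ exactly when $S>\alpha T/2$. By Hoeffding's inequality, $|S/T-(\eta_j-\eta_i)|<\alpha/2$ in all duels, except with probability $2/M$. Then the champion's quality never decreases, and no defeated challenger exceeds it by $\alpha$. The duels take $O(MT)$ rounds, which gives the bound.

(b) LDP gives $W_q\le e^\varepsilon W_u$, so $F_j^r(q)\le e^{k\varepsilon}F_j^r(u)$ for all $q$. Lemma 5.1 gives $\mathbb E\|\xi^r\|\le2/M$. On the instance $\eta=\mathbf e_j$, therefore,
$$\mathbb Eq_j^r\le e\big(\sqrt M\,F_j^r(u)+2/M\big).$$
The average of the right side over $j$ is $O(M^{-1/2})$. Averaging also over rounds gives the required instance. ∎

## 7 Conclusion and Future Work

Local privacy raises the number of messages that a neutral, weakly reacting agent must hear from one to $(1+o(1))M^2/(2\sinh^2(\varepsilon/2)\ln M)$. This is the cost of leaving the uniform state, and a common ordering of the options reduces it to $\Theta(\ln M)$.

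Several questions remain. We have not determined the exact constant for larger $\delta$, or the threshold when $\varepsilon$ grows with $M$. Our algorithm tunes $\beta$ to $N$ and changes its exploration probability once, and we do not know whether a time-independent rule with fixed $\beta$ can reach the threshold. We also made no attempt to minimize the population exponents $7$ and $C_0$.
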